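# Nearest solutions for abstract inequality systems: a sharp computational threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_0$ be an approximate solution of a system $F(x)\ge_K0$, where $K$ is a closed convex cone and $F$ is a map between real Hilbert spaces that satisfies the $\gamma$-condition and has a surjective derivative at $x_0$. Let $\alpha$ be $\gamma$ times the distance from $x_0$ to the solutions of the linearized system. Li and Ng bounded the distance from $x_0$ to the solution set when $\alpha\le3-2\sqrt2$. We ask when this distance is attained and when it can be computed. If $\alpha\le\alpha_*=0.1323\ldots$, there is exactly one nearest solution, and for rational polynomial inequality/equality systems it can be computed to any precision in polynomial time. Under any larger bound on $\alpha$, existence and uniqueness can both fail, and approximating the distance within some constant factor is NP-hard. For quadratic systems the threshold is $3/16$. Assuming $\mathrm P\ne\mathrm{NP}$, we determine their optimal approximation factor for every bound between $3/16$ and the solvability limit $1/4$.

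**Key words.** conic inequality systems, approximate solution, nearest solution, hardness of approximation

**AMS subject classifications.** 47J99, 90C26, 90C31, 68Q17

## 1. Introduction

Let $X,Y$ be real Hilbert spaces, $K\subseteq Y$ a closed convex cone, and $F$ a smooth map from an open subset of $X$ to $Y$. Error bounds for the system

$$F(x)\ge_K0,\quad\text{that is,}\quad F(x)\in K,\tag{1.1}$$

estimate the distance $d(x_0,S)$ from a given point to the solution set $S$. Dedieu [7] showed that for analytic systems such estimates can be obtained from data at $x_0$ alone. Li and Ng [13] found their sharp form, using the $\gamma$-condition of Wang [21]; see [14, 15] for extensions.

To recall that result, suppose that $F$ is analytic on $X$ and that $A:=F'(x_0)$ is surjective, with Moore–Penrose inverse $A^\dagger$. Following [13, 20], put

$$\gamma:=\sup_{k\ge2}\Big\|\frac{A^\dagger F^{(k)}(x_0)}{k!}\Big\|^{\frac1{k-1}},\qquad \xi:=\inf\{\|v\|:F(x_0)+Av\in K\},\tag{1.2}$$

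and $\alpha:=\gamma\xi$. If $0<\alpha\le3-2\sqrt2$, then $S\neq\emptyset$ and

$$\frac{\alpha}{1+\alpha}\le\gamma\,d(x_0,S)\le r^*(\alpha):=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}4.\tag{1.3}$$

The upper bound is from [13], and the lower bound follows from Taylor's formula. Their ratio tends to $2$ as $\alpha\to3-2\sqrt2$.

The upper bound is attained by an example in one variable, so no better formula in $\gamma$ and $\xi$ exists. This leaves a different question open. *For which $\alpha$ does an approximate solution have a well-defined nearest solution, and how accurately can an efficient algorithm find $d(x_0,S)$?*

The answer involves the constant

$$\alpha_*:=r_1-\frac{r_1^2}{1-r_1}=0.13232\ldots,\quad\text{where } r_1\in(0,1),\ \ 2(1-r_1)^3=1+r_1.\tag{1.4}$$

For rational polynomial systems with surjective $F'(x_0)$ and $\gamma\xi\le\alpha$, there are three regimes.

- If $\alpha\le\alpha_*$, the nearest solution is unique and can be computed in polynomial time.
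- If $\alpha_*<\alpha<3-2\sqrt2$, solutions exist, but $d(x_0,S)$ is NP-hard to approximate within an explicit factor. Unless $\mathrm P=\mathrm{NP}$, the best factor is $1+\Theta((\alpha-\alpha_*)^2)$ near $\alpha_*$. At the other end of the interval, our lower and upper bounds for it are about $1.31$ and $1.34$.
- If $\alpha>3-2\sqrt2$, deciding solvability is NP-hard.

For quadratic systems our lower and upper bounds coincide. For unrestricted degree we do not close the gap between them.

The closest earlier work concerns hidden convexity. Polyak [17] proved that a submersion with Lipschitz derivative maps small balls onto convex sets, and deduced uniqueness and duality results for optimization on such balls. The radius $r_1$ of section 2 agrees with his radius in the quadratic case. It also agrees with the radius given by the coefficient test of Roper and Suffridge [19] for convex holomorphic maps. Cifuentes et al. [6] proved that the semidefinite relaxation of the nearest point problem is exact near regular points of a quadratic variety. The reach estimates in [5, 12] concern uniqueness of nearest points close to an exact zero, in terms of $\gamma$ at that zero.

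These are sufficient conditions. We know of no earlier result that locates the value of $\alpha$ at which the problem becomes intractable, or that determines its approximability beyond that value. Our hardness proofs use an idea from the inapproximability of quadratic programming and norm maximization [3, 4], together with the collision value of a projection game [8].

Section 2 states the results, and section 3 contains the lemmas. The Hilbert space theorem is proved in section 4 and the complexity results in section 5.

## 2. Main results

A *majorant* is a power series $m(t)=\sum_{k\ge2}a_kt^k$ with all $a_k\ge0$ and $a_2>0$, such that $m'(r_0)=1$ for some $r_0>0$ inside its interval of convergence. On $[0,r_0]$ define

$$\phi(t):=t-m(t),\qquad\theta(t):=tm'(t)-m(t),\qquad\chi(t):=\phi(t)-\theta(t)=t\phi'(t).$$

The functions $\phi$ and $\theta$ are strictly increasing, $\phi$ is concave, $\theta''\ge2a_2$, and $\chi''\le-4a_2$. Since $\chi(0)=\chi(r_0)=0$, the function $\chi$ has a unique maximizer $r_1\in(0,r_0)$. Put

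$$\kappa:=\chi(r_1),\qquad\xi_*:=\phi(r_1).$$

The two main cases are as follows.

| $m(t)$ | $\theta(t)$ | $r_0$ | $\phi(r_0)$ | $r_1$ | $\kappa$ | $\xi_*$ |
|---|---|---|---|---|---|---|
| $t^2/(1-t)$ | $t^2/(1-t)^2$ | $1-1/\sqrt2$ | $3-2\sqrt2$ | $0.16487\ldots$ | $0.09334\ldots$ | $\alpha_*$ |
| $t^2$ | $t^2$ | $1/2$ | $1/4$ | $1/4$ | $1/8$ | $3/16$ |

Replacing $m(t)$ by $m(\gamma t)/\gamma$ divides all these constants by $\gamma$.

Fix $\bar r\in(0,r_0]$, and let $\mathbf B$ be the closed ball with center $x_0$ and radius $\bar r$. Let $F$ be twice Fréchet differentiable on a neighborhood of $\mathbf B$. Write $A:=F'(x_0)$ and $K^*:=\{\lambda:\langle\lambda,y\rangle\ge0\text{ for all }y\in K\}$. Our hypothesis is

$$\|\langle\lambda,F''(x)\rangle\|\le m''(\|x-x_0\|)\,\|A^*\lambda\|\quad\text{for all }x\in\mathbf B,\ \lambda\in K^*.\tag{2.1}$$

It does not require $A$ to be surjective. If, as in [13], $\operatorname{im}A$ is closed and contains $\operatorname{im}F''(x)$, then $\langle\lambda,F''(x)\rangle=\langle A^*\lambda,A^\dagger F''(x)\rangle$. In that case the $\gamma$-condition

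$$\|A^\dagger F''(x)\|\le2\gamma(1-\gamma\|x-x_0\|)^{-3}\quad\text{on }\mathbf B$$

implies (2.1) with $m(t)=\gamma t^2/(1-\gamma t)$.

Define

$$e(x):=\inf\{\|v\|:F(x)+Av\in K\},\qquad H(x):=e(x)+\theta(\|x-x_0\|),\tag{2.2}$$

so that $\xi=e(x_0)$.

**Theorem 2.1.** *Suppose that (2.1) holds and $\xi<\phi(\bar r)$. Put $d:=d(x_0,S)$ and $r^*:=\phi^{-1}(\xi)$.*

(i) *We have $d\le r^*$. The function $H$ is convex on $\mathbf B$ and attains its minimum $V$ there.*

(ii) *If $\xi\le\xi_*$, or more generally if $d\le r_1$, then $V=\theta(d)$. The function $H$ has exactly one minimizer $x^*$ on $\mathbf B$, and $x^*$ is the unique point of $S$ nearest to $x_0$. Moreover, for $x\in\mathbf B$ and $0\le\eta\le d$,*

$$H(x)\le V+a_2\eta^2\ \Longrightarrow\ \|x-x^*\|^2\le12\,d\,\eta.\tag{2.3}$$

(iii) *If $\xi>\xi_*$, then*

$$\theta^{-1}(V)\le d\le\frac{r^*}{\theta^{-1}(\xi-\kappa)}\;\theta^{-1}(V).\tag{2.4}$$

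The next example shows that $\alpha_*$ cannot be increased in (ii).

**Example 2.1.** Let $\alpha_*<\alpha<3-2\sqrt2$ and $m(t)=t^2/(1-t)$. For $z=t+is$ in the unit disc, put $u(t,s):=\operatorname{Re}(z-m(z))$. Consider the inequality $u-\alpha\ge0$ at $x_0=0$. Here $\xi=\alpha$, and $\gamma=1$ by Lemma 3.3 below.

With $\rho=|z|$ and $W=|1-z|^2\in[(1-\rho)^2,(1+\rho)^2]$, we have

$$u=\frac32+\rho^2-W-\frac{1-\rho^2}{2W}.$$

For $\rho\le r_1$, the maximum of $u$ on $|z|=\rho$ is $\phi(\rho)\le\alpha_*$. For $\rho>r_1$, it is attained at the two nonreal points where $W^2=(1-\rho^2)/2$, and it equals

$$U(\rho):=\frac32+\rho^2-\sqrt{2-2\rho^2}=\phi(\rho)+\Big(1-\rho-\sqrt{\frac{1+\rho}{2-2\rho}}\Big)^2.\tag{2.5}$$

Since $U$ is strictly increasing, there are exactly two nearest solutions. Their distance from $0$ is

$$\delta(\alpha):=U^{-1}(\alpha)=\Big(\alpha-\frac52+\sqrt{6-2\alpha}\Big)^{1/2}<r^*(\alpha).\tag{2.6}$$

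Now let $T=\operatorname{diag}(j/(j+1))_{j\ge1}$ on $\ell^2$, and consider $u(t,\|Ty\|)\ge\alpha$ on the open unit ball of $\mathbb R\times\ell^2$. Again $\gamma=1$, $\xi=\alpha$, and $d(0,S)=\delta(\alpha)$. Since $\|Ty\|<\|y\|$ for $y\ne0$, there is no nearest solution.

For the complexity statements, an *$\alpha$-instance* is a finite system of polynomial equations and weak inequalities with rational coefficients, together with a rational point $x_0$, such that $F'(x_0)$ is surjective and $\gamma\xi\le\alpha$ in (1.2). Exponents are written in unary. The bound on $\gamma\xi$ is a promise, which algorithms need not verify. We work in the Turing model. An algorithm *approximates $d(x_0,S)$ within a factor $c$* if it returns a rational $\hat d$ with $\hat d\le d(x_0,S)\le c\hat d$.

For $\alpha_*<\alpha<3-2\sqrt2$, and with $\kappa=0.09334\ldots$ as in the table, put

$$R_-(\alpha):=\frac{r^*(\alpha)}{\delta(\alpha)}>1,\qquad R_+(\alpha):=r^*(\alpha)\Big(1+\frac1{\sqrt{\alpha-\kappa}}\Big).$$

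**Theorem 2.2.**

(i) *Every $\alpha_*$-instance has a unique nearest solution $x^*$. A rational point $\hat x$ with $\|\hat x-x^*\|\le2^{-N}d(x_0,S)$ can be computed in time polynomial in $N$ and the input size.*

(ii) *Let $\alpha_*<\alpha<3-2\sqrt2$. On $\alpha$-instances, $d(x_0,S)$ can be approximated in polynomial time within every fixed factor $c>R_+(\alpha)$.*

(iii) *For the same $\alpha$, approximation within any fixed factor $c\in[1,R_-(\alpha))$ is NP-hard. This holds even for inequality systems in which $F'(x_0)$ is invertible, all inequalities but one are linear, and the degree is bounded in terms of $\alpha$ and $c$.*

(iv) *There are constants $c_1,c_2>0$ such that, for $\alpha>\alpha_*$ close to $\alpha_*$,*

$$R_-(\alpha)\ge1+c_1(\alpha-\alpha_*)^2,\qquad R_+(\alpha)\le1+c_2(\alpha-\alpha_*)^2.$$

**Theorem 2.3.** *Consider $\alpha$-instances of degree at most two. If $\alpha\le3/16$, the conclusions of Theorem 2.2(i) hold. If $3/16<\alpha<1/4$, put*

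$$R_2(\alpha):=\frac{1-\sqrt{1-4\alpha}}{\sqrt{4\alpha-1/2}}.$$

*Then $d(x_0,S)$ can be approximated in polynomial time within every fixed factor $c>R_2(\alpha)$. Approximation within any fixed $c\in[1,R_2(\alpha))$ is NP-hard, even for one quadratic inequality together with linear inequalities.*

On this interval, $R_2$ increases from $1$ to $\sqrt2$. The last result treats the third regime and systems consisting only of equations.

**Proposition 2.4.**

(i) *If $\alpha>3-2\sqrt2$, deciding whether an $\alpha$-instance is solvable is NP-hard. For quadratic instances this holds if $\alpha>1/4$.*

(ii) *Suppose that $\alpha>\alpha_*$ and $\mathrm P\ne\mathrm{NP}$. Even for solvable $\alpha$-instances with $K=\{0\}$, the distance $d(x_0,S)$ cannot be computed with relative error $2^{-N}$ in time polynomial in $N$ and the input size. For quadratic instances this holds if $\alpha>3/16$.*

## 3. Notation and auxiliary lemmas

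From now on we take $x_0=0$. In Lemmas 3.1 and 3.2 we assume (2.1) and $\xi<\infty$. Put

$$\Lambda:=\{\lambda\in K^*:\|A^*\lambda\|\le1\},\qquad g_\lambda:=-\langle\lambda,F\rangle.$$

By (2.1) and the mean value inequality,

$$\|\nabla g_\lambda(x)+A^*\lambda\|\le m'(\|x\|)\,\|A^*\lambda\|\quad\text{for }x\in\mathbf B,\ \lambda\in K^*.\tag{3.1}$$

**Lemma 3.1.** *On $\mathbf B$ we have $e=\sup_{\lambda\in\Lambda}g_\lambda$. The function $e$ is finite and $2$-Lipschitz there, it vanishes exactly on $S\cap\mathbf B$, and $H$ is convex.*

*Proof.* For $s\ge0$, the set $K-\{Av:\|v\|\le s\}$ is convex. It is closed because the second set is weakly compact. By separation, it contains $F(x)$ if and only if $g_\lambda(x)\le s\|A^*\lambda\|$ for every $\lambda\in K^*$. By homogeneity, this means that $\sup_\Lambda g_\lambda(x)\le s$. This proves the formula, and the case $s=0$ identifies the zeros of $e$.

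By (3.1), each $g_\lambda$ with $\lambda\in\Lambda$ is $2$-Lipschitz on $\mathbf B$. Since $e(0)=\xi<\infty$, the function $e$ is finite and $2$-Lipschitz.

The gradient of $\theta(\|x\|)$ is $m''(\|x\|)x$. With $\rho=\|x\|$, its Hessian is

$$m''(\rho)\,\mathrm{Id}+\frac{m'''(\rho)}\rho\,x\otimes x\ \succeq\ m''(\rho)\,\mathrm{Id},$$

where the second term is zero at $x=0$. By (2.1), each function $g_\lambda+\theta(\|\cdot\|)$ with $\lambda\in\Lambda$ is therefore convex. Their supremum is $H$. ∎

**Lemma 3.2.** *Let $\rho=\|x\|<\bar r$, $e(x)>0$, and $0<\sigma<\phi'(\rho)$. Then there is a unit vector $v$ such that $e(x+tv)\le e(x)-\sigma t$ for all small $t>0$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\phi'(\rho)>\sigma$. The set

$$\Lambda_\varepsilon:=\{\lambda\in\Lambda:g_\lambda(x)\ge(1-\varepsilon)e(x)\}$$

is nonempty and convex. Its elements satisfy $\|A^*\lambda\|\ge1-\varepsilon$, since otherwise some multiple $\lambda'\in\Lambda$ of $\lambda$ would have $g_{\lambda'}(x)>e(x)$.

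By (3.1), the convex set $\{\nabla g_\lambda(x):\lambda\in\Lambda_\varepsilon\}$ has distance at least $(1-\varepsilon)\phi'(\rho)$ from the origin. Hence some unit vector $v$ satisfies $\langle\nabla g_\lambda(x),v\rangle\le-(1-\varepsilon)\phi'(\rho)$ for all $\lambda\in\Lambda_\varepsilon$. For these $\lambda$ and small $t>0$,

$$g_\lambda(x+tv)\le e(x)-(1-\varepsilon)\phi'(\rho)t+\tfrac12m''(\bar r)t^2.$$

For the other $\lambda\in\Lambda$, we have $g_\lambda(x+tv)\le(1-\varepsilon)e(x)+2t$. Taking the supremum completes the proof. ∎

**Lemma 3.3.** *Let $T$ be an operator of norm at most $1$ on a real Hilbert space. Then $P_k(t,y):=\operatorname{Re}(t+i\|Ty\|)^k$ is a homogeneous polynomial of degree $k$, and its symmetric $k$-linear form has norm $1$.*

*Proof.* Only even powers of $\|Ty\|$ occur, so $P_k$ is a polynomial. We have $|P_k(t,y)|\le(t^2+\|y\|^2)^{k/2}$, with equality when $y=0$. By Banach's theorem [2], the norm of a bounded symmetric multilinear form on a Hilbert space equals the supremum of the modulus of its polynomial on the unit ball. ∎

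**Lemma 3.4.** *For rational square matrices $M,B$, with $0\preceq M\preceq\mathrm{Id}$ and $B$ invertible, put*

$$\mu(M,B):=\max\{y^TMy:By\ge0,\ \|y\|=1\}.$$

*For each fixed rational $\varepsilon\in(0,1/3]$, it is NP-hard to distinguish $\mu\ge1-\varepsilon$ from $\mu\le\varepsilon$.*

*Proof.* A label cover instance consists of a bipartite graph $(I,J,E)$ without isolated vertices, a finite alphabet $\Sigma$, and maps $\pi_{ij}:\Sigma\to\Sigma$ for $ij\in E$. A labeling of the vertices satisfies the edge $ij$ if $\pi_{ij}$ sends the label of $i$ to the label of $j$. By the PCP and parallel repetition theorems [1, 18], for a suitable fixed $\Sigma$ it is NP-hard to distinguish the following cases:

(a) some labeling satisfies all edges;

(b) no labeling satisfies more than an $\varepsilon^4$ fraction of the edges.

For $x\in\mathbb R^{I\times\Sigma}$, put

$$s_i:=\sum_ax_{ia},\qquad z_{jb}:=\frac1{\deg j}\sum_{i:\,ij\in E}\ \sum_{a:\,\pi_{ij}(a)=b}x_{ia}.$$

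Fix a vertex $1\in I$, and define the quadratic forms

$$P(x):=\sum_j\frac{\deg j}{|E|}\sum_bz_{jb}^2,\qquad Q(x):=s_1^2+\sum_i(s_i-s_1)^2+\frac{\|x\|^2}{|I|}.$$

Then $P\succeq0$ and $Q\succ0$. In case (a), the indicator vector of a satisfying labeling has $P=1$ and $Q=2$.

In case (b), first let $x\ge0$ have all $s_i=1$. Each $(z_{jb})_b$ is then a probability vector. Label each $i$ at random with law $(x_{ia})_a$, and label each $j$ by a maximizer of $z_{jb}$. The expected fraction of satisfied edges is the middle term of

$$P(x)\le\sum_j\frac{\deg j}{|E|}\max_bz_{jb}\le\varepsilon^4.$$

The form $P$ is nondecreasing in each coordinate on the nonnegative orthant. Consequently every $x\ge0$ satisfies

$$P(x)\le\varepsilon^4\max_is_i^2\le2\varepsilon^4Q(x).$$

Compute a rational $LDL^T$ factorization of $P+\varepsilon^2Q$, and approximate the square roots of the diagonal entries from above. In polynomial time this gives an invertible rational matrix $G$ with

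$$P+\varepsilon^2Q\preceq G^TG\preceq(1+\varepsilon^2)(P+\varepsilon^2Q).$$

Set $B:=G^{-1}$ and $M:=B^TPB$. Then $0\preceq M\preceq\mathrm{Id}$, and $\mu$ is the maximum of $P(x)/\|Gx\|^2$ over nonzero $x\ge0$. In case (a), $\mu\ge1-3\varepsilon^2\ge1-\varepsilon$. In case (b), $\mu\le2\varepsilon^2\le\varepsilon$. ∎

## 4. Proof of Theorem 2.1

The proof rests on an extension of the error bound of [13] from the center to every point of the ball.

**Proposition 4.1.** *Under the hypotheses of Theorem 2.1, we have $d\le r^*$ and*

$$\phi(d)\le e(x)+\phi(\|x\|)\quad\text{for every }x\in\mathbf B.\tag{4.1}$$

*Proof.* Let $x\in\mathbf B$ and $R<\bar r$ satisfy $e(x)+\phi(\|x\|)<\phi(R)$. We claim that $d<R$.

Choose $c\in(0,1)$ such that $G:=e+c\,\phi(\|\cdot\|)$ satisfies $G(x)<c\,\phi(R)$, and choose $0<\varepsilon<(1-c)\phi'(R)$. Ekeland's variational principle [9], applied on the closed ball of radius $R$, gives a point $z$ of that ball with

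$$G(z)\le G(x),\qquad G(y)\ge G(z)-\varepsilon\|y-z\|\quad\text{whenever }\|y\|\le R.$$

The first inequality implies that $\rho:=\|z\|<R$.

Suppose that $e(z)>0$. Since $\phi'(\rho)\ge\phi'(R)$, we can choose $\sigma$ with $c\phi'(\rho)+\varepsilon<\sigma<\phi'(\rho)$. Take $v$ from Lemma 3.2. As $\phi$ is increasing and concave, for small $t>0$ we get

$$G(z+tv)\le G(z)-\sigma t+c\phi'(\rho)t<G(z)-\varepsilon t,$$

a contradiction. Hence $z\in S$, which proves the claim.

Taking $x=0$ and letting $R$ decrease to $r^*$ gives $d\le r^*<\bar r$. In the same way we obtain (4.1) whenever its right side is less than $\phi(\bar r)$. In the remaining case, (4.1) follows from $d<\bar r$. ∎

*Proof of Theorem 2.1.* (i) Proposition 4.1 gives $d\le r^*$. By Lemma 3.1, $H$ is convex and continuous, so it attains its minimum on the weakly compact ball $\mathbf B$.

We record two inequalities. Evaluating $H$ at points of $S$ whose norms tend to $d$ gives

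$$V\le\theta(d).\tag{4.2}$$

Since $\theta=\phi-\chi$, inequality (4.1) gives

$$H(x)\ge\phi(d)-\chi(\|x\|)\quad\text{for }x\in\mathbf B.\tag{4.3}$$

(ii) If $\xi\le\xi_*$, then $d\le r^*\le r_1$. So assume $d\le r_1$, and let $\rho=\|x\|$. If $\rho\le d$, then (4.3), $\chi'(d)\ge0$, and $\chi''\le-4a_2$ yield

$$H(x)\ge\theta(d)+\chi(d)-\chi(\rho)\ge\theta(d)+2a_2(d-\rho)^2.$$

If $\rho\ge d$, then $H(x)\ge\theta(\rho)\ge\theta(d)+a_2(\rho-d)^2$. Thus

$$H(x)\ge\theta(d)+a_2(\|x\|-d)^2\quad\text{on }\mathbf B.\tag{4.4}$$

Together with (4.2), this shows that $V=\theta(d)$. It also shows that the minimizers of $H$ are exactly the points with $\|x\|=d$ and $e(x)=0$, that is, the nearest solutions. They form a nonempty convex subset of a sphere, hence a single point $x^*$.

If $H(x)\le V+a_2\eta^2$, then by convexity the same bound holds at $y=(x+x^*)/2$. By (4.4), $\|x\|\le d+\eta$ and $\|y\|\ge d-\eta$. Therefore

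$$\|x-x^*\|^2=2\|x\|^2+2d^2-4\|y\|^2\le12d\eta.$$

(iii) The left inequality in (2.4) is (4.2). For $s\in[r_1,r^*]$ we have $\theta(r_1)\le\phi(s)-\kappa\le\theta(s)$. So

$$w(s):=\theta^{-1}(\phi(s)-\kappa)$$

is defined and lies in $[r_1,s]$. Since $t\theta'(t)$ is increasing and $\chi'(r_1)=0$,

$$w\theta'(w)\ge r_1\theta'(r_1)=r_1\phi'(r_1)=\kappa\ge s\phi'(s).$$

It follows that

$$\frac d{ds}\,\frac s{w(s)}=\frac{w\theta'(w)-s\phi'(s)}{w^2\theta'(w)}\ge0.\tag{4.5}$$

If $d\le r_1$, then (2.4) follows from (ii), because $r^*\ge w(r^*)$. If $d>r_1$, then (4.3) gives $V\ge\phi(d)-\kappa$, and so

$$\frac d{\theta^{-1}(V)}\le\frac d{w(d)}\le\frac{r^*}{w(r^*)}=\frac{r^*}{\theta^{-1}(\xi-\kappa)}.\qquad∎$$

## 5. Proofs of the complexity results

We use two standard facts.

- A convex quadratic program with rational data and linear constraints can be solved exactly in polynomial time [11].
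- Suppose that a convex body is given by a weak membership oracle, an inscribed ball, and a circumscribed ball. Then weak linear optimization over it takes oracle-polynomial time, in particular time polynomial in the logarithm of the inverse tolerance [10, section 4.3].

*Proof of the algorithmic assertions in Theorems 2.2 and 2.3.* For the assertions about the nearest solution, take $\alpha=\alpha_*$ or $\alpha=3/16$, respectively. For the approximation assertions, continuity of $R_+$ and $R_2$ allows us to increase $\alpha$ slightly to a rational number.

First compute $\xi^2$ by quadratic programming. If $\xi=0$, then $x_0\in S$ and we are done. Otherwise the promise gives $\gamma\le\bar\gamma:=\alpha/\xi$. Replace $F$ by the map $x\mapsto F(x_0+x/\bar\gamma)$. The new system has $\xi=\alpha$ and $\gamma\le1$. By Taylor's formula it satisfies (2.1) with $\bar r=r_0$, where $m(t)=t^2/(1-t)$ in general and $m(t)=t^2$ in the quadratic case.

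In both cases $\theta'\le2$ on $[0,r_0]$, so $H$ is $4$-Lipschitz on $\mathbf B$. Also $0\le H\le\alpha+2r_0+\theta(r_0)<2$ and $r_0>1/4$. Hence

$$\mathcal E:=\{(x,s):x\in\mathbf B,\ H(x)\le s\le3\}$$

is a convex body. It contains the ball of radius $1/4$ about $(0,5/2)$ and lies in the ball of radius $4$ about the origin.

At a rational point of the original system, $e^2$ is the value of a rational convex quadratic program. The numbers $\bar\gamma$ and $r_0$ can be approximated in polynomial time, and $H$ is Lipschitz. Thus $H$ can be evaluated to any precision in polynomial time, which gives a weak membership oracle for $\mathcal E$.

Minimize $s$ over $\mathcal E$ with tolerance $\varepsilon$. By the Lipschitz bound, this yields a point $x\in\mathbf B$ with $H(x)\le V+O(\varepsilon)$, with an absolute implied constant. The running time is polynomial in the input size and $\log(1/\varepsilon)$.

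Since $e$ is $2$-Lipschitz, we have $d\ge\alpha/2$, so absolute and relative errors are comparable. If $\alpha=\xi_*$, then (2.3) shows that a small constant multiple of $2^{-4N}$ is a sufficient tolerance.

If $\alpha>\xi_*$, return a close rational lower approximation of $\theta^{-1}(V)/\bar\gamma$, and apply (2.4). In the general case $\theta^{-1}(v)=\sqrt v/(1+\sqrt v)$, so the factor in (2.4) is $R_+(\alpha)$. In the quadratic case $r^*=(1-\sqrt{1-4\alpha})/2$ and $\theta^{-1}(\alpha-\kappa)=\sqrt{\alpha-1/8}$, so the factor is $R_2(\alpha)$. ∎

In Example 2.1, the direction $s$ offers a shorter route to $S$ than the real axis. The next lemma uses linear inequalities to make it hard to decide whether such a direction is available.

**Lemma 5.1.** *Fix $m(t)=t^2+\dots+t^p$ and a rational $\xi\in(0,\phi(r_0))$. Let $u(t,s):=\operatorname{Re}(z-m(z))$ with $z=t+is$, and put*

$$\Delta(\mu):=\min\{\sqrt{t^2+s^2}:u(t,\sqrt\mu\,s)\ge\xi\}\quad\text{for }0\le\mu\le1.$$

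*Then $\Delta(0)=\phi^{-1}(\xi)$. If $1\le c<\Delta(0)/\Delta(1)$, it is NP-hard to approximate $d(x_0,S)$ within the factor $c$ on $\xi$-instances of degree $p$ that have the form described in Theorem 2.2(iii).*

*Proof.* Let $r^*=\phi^{-1}(\xi)$. Then $u(r^*,0)=\xi$, and $u(t,0)<\xi$ for $0\le t<r^*$. For $-r^*\le t\le0$ we have $u(t,0)\le-\phi(|t|)\le0$. Thus $\Delta(0)=r^*$, and $\Delta(\mu)\le r^*$ for all $\mu$.

As $\mu\to0$, every cluster point $(t,s)$ of minimizers satisfies $u(t,0)\ge\xi$. This proves the first relation below, and rescaling $s$ proves the second:

$$\lim_{\mu\to0}\Delta(\mu)=\Delta(0),\qquad\Delta(\mu)\le\Delta(1)/\sqrt\mu\quad(\mu>0).\tag{5.1}$$

Given $M,B$ as in Lemma 3.4, consider the following system at $x_0=0$:

$$u\big(t,\sqrt{y^TMy}\big)-\xi\ge0,\qquad By\ge0.\tag{5.2}$$

Since $u$ is even in $s$, this is a rational polynomial system. For fixed $p$ it can be written out in polynomial time. Its derivative at $0$ is $\operatorname{diag}(1,B)$, and the shortest solution of its linearization is $(\xi,0)$. Lemma 3.3 with $T=M^{1/2}$ gives $\gamma=1$. So (5.2) is a $\xi$-instance of the required form.

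Let $\mu=\mu(M,B)$. On the set $\{y:By\ge0,\ \|y\|\le s\}$, the function $\sqrt{y^TMy}$ takes exactly the values in $[0,\sqrt\mu\,s]$. Therefore

$$d(0,S)=\Delta(\mu).$$

By (5.1), there are fixed positive rationals $\varepsilon\le1/3$ and $q$ such that $\Delta(\mu)<q$ for $\mu\ge1-\varepsilon$, while $\Delta(\mu)>cq$ for $\mu\le\varepsilon$. Comparing a factor $c$ approximation with $q$ distinguishes the two cases of Lemma 3.4. ∎

*Completion of the proof of Theorem 2.2.* (iii) By continuity, choose a rational $\xi\in(\alpha_*,\alpha]$ with $c<R_-(\xi)$. Let $u_p$ and $\Delta_p$ be the functions in Lemma 5.1 for degree $p$. As $p\to\infty$, $u_p$ converges to the function $u$ of Example 2.1, uniformly on compact subsets of the unit disc.

Since $t-t^2/(1-t)$ is strictly increasing on $[0,1-1/\sqrt2]$, we get $\Delta_p(0)\to r^*(\xi)$. For every $\rho\in(\delta(\xi),1)$, the circle $|z|=\rho$ contains a point where $u>\xi$, and hence $u_p>\xi$ there for large $p$. Thus $\limsup_p\Delta_p(1)\le\delta(\xi)$. Lemma 5.1 now applies with a sufficiently large fixed $p$.

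(iv) The function $R_+$ extends analytically across $\alpha_*$, where it equals $1$. Its derivative vanishes there, because (4.5) vanishes at $s=r_1$. This gives the upper bound.

For the lower bound, write $\delta=\delta(\alpha)$. Since $\phi'\le1$, formula (2.5) gives

$$r^*(\alpha)-\delta\ \ge\ \alpha-\phi(\delta)\ =\ \Big(1-\delta-\sqrt{\frac{1+\delta}{2-2\delta}}\Big)^2\ \ge\ (\delta-r_1)^2.$$

The last step holds because the expression being squared vanishes at $r_1$ and has derivative less than $-1$. Finally, $\alpha-\alpha_*=U(\delta)-U(r_1)=O(\delta-r_1)$. ∎

*Completion of the proof of Theorem 2.3.* For $p=2$,

$$u(t,s)=t-t^2+s^2=t^2+s^2+\tfrac18-2\big(t-\tfrac14\big)^2.$$

For $3/16<\xi<1/4$ it follows that $\Delta(1)=\sqrt{\xi-1/8}$, attained at $t=1/4$, $s^2=\xi-3/16$. Hence $\Delta(0)/\Delta(1)=R_2(\xi)$. Apply Lemma 5.1 with a rational $\xi\le\alpha$ sufficiently close to $\alpha$. ∎

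*Proof of Proposition 2.4.* (i) We embed a copositivity problem, in the spirit of [16]. For even $p$, let $\phi_p(t)=t-t^2-\dots-t^p$. This function is negative for $t<0$ and nonincreasing for $t\ge1/2$. So its maximum over $\mathbb R$ is attained in $[0,1/2]$. That maximum equals $1/4$ for $p=2$ and tends to $3-2\sqrt2$ as $p\to\infty$.

Choose an even $p$ (with $p=2$ in the quadratic case) and a rational $\xi$ such that $\max\phi_p<\xi\le\alpha$. The system

$$\phi_p(t)+y^TMy-\tfrac12\|y\|^2-\xi\ge0,\qquad By\ge0$$

has $\gamma=1$ and is an $\alpha$-instance at $0$. It has no solution if $\mu(M,B)\le1/3$. If $\mu(M,B)\ge2/3$, a large multiple of a maximizing $y$ gives a solution. Now apply Lemma 3.4.

(ii) By the preceding proofs, we can fix $p$ and a rational $\xi<\alpha$ such that $\Delta(1)<\Delta(0)$ in Lemma 5.1. In the quadratic case we take $p=2$. Fix a rational $\varepsilon>0$ with $(1+\varepsilon)\xi\le\alpha$.

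We reduce from the NP-complete partition problem: given a vector $b$ of $n$ positive integers, is $\langle b,\sigma\rangle=0$ for some $\sigma\in\{\pm1\}^n$? Put

$$Z(y):=\big((y_i^2-\|y\|^2/n)_{i\le n},\ \langle b,y\rangle^2\big),\qquad\nu:=\min_{\|y\|=1}\|Z(y)\|.$$

If a partition exists, then $\nu=0$. Otherwise, let $y$ be a minimizer and $\sigma$ its sign vector. Then $|y_i-\sigma_i/\sqrt n|\le\nu\sqrt n$, and so

$$1\le|\langle b,\sigma\rangle|\le\sqrt{n\nu}+n\nu\|b\|_1.$$

This forces $\nu\ge1/(4n\|b\|_1)$.

With $\beta:=\varepsilon/(1+\|b\|^2)$, consider the following equations in $(t,y,w)$:

$$u(t,\|y\|)-\xi=0,\qquad w-\beta Z(y)=0.$$

Since $\|\beta Z(y)\|\le\varepsilon\|y\|^2$, we have $\gamma\le1+\varepsilon$. This is therefore a solvable $\alpha$-instance at $0$, and

$$d(0,S)^2=\min\{t^2+s^2+\beta^2\nu^2s^4:u(t,s)=\xi\}.$$

Because $\Delta(1)<\Delta(0)$, compactness gives a constant $s_0>0$ such that $u(t,s)=\xi$ and $|s|<s_0$ imply $t^2+s^2\ge\Delta(1)^2+s_0^2$. Thus $d(0,S)=\Delta(1)$ if a partition exists. Otherwise

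$$d(0,S)^2\ge\Delta(1)^2+\min\{s_0^2,\ \beta^2\nu^2s_0^4\}.$$

Since $\Delta(1)$ is a fixed algebraic number, polynomially many digits of $d(0,S)$ distinguish the two cases. ∎

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[3] M. Bellare and P. Rogaway, *The complexity of approximating a nonlinear program*, Math. Programming, 69 (1995), pp. 429–441.

[4] A. Brieden, *Geometric optimization problems likely not contained in APX*, Discrete Comput. Geom., 28 (2002), pp. 201–209.

[5] P. Bürgisser, F. Cucker, and P. Lairez, *Computing the homology of basic semialgebraic sets in weak exponential time*, J. ACM, 66 (2019), article 5.

[6] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, *On the local stability of semidefinite relaxations*, Math. Program., 193 (2022), pp. 629–663.

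[7] J.-P. Dedieu, *Approximate solutions of analytic inequality systems*, SIAM J. Optim., 11 (2000), pp. 411–425.

[8] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proc. 46th ACM STOC, 2014, pp. 624–633.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl., 20 (1979), pp. 1108–1111.

[12] C. La Valle and J. Tonelli-Cueto, *Some lower bounds on the reach of an algebraic variety*, arXiv:2402.15649, 2024.

[13] C. Li and K. F. Ng, *Approximate solutions for abstract inequality systems*, SIAM J. Optim., 23 (2013), doi:10.1137/120885176.

[14] C. Li and K. F. Ng, *Extended Newton methods for conic inequalities: Approximate solutions and the extended Smale α-theory*, J. Math. Anal. Appl., 440 (2016), pp. 636–660.

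[15] C. Li and K. F. Ng, *Quantitative analysis for perturbed abstract inequality systems in Banach spaces*, SIAM J. Optim., 28 (2018), pp. 2872–2901.

[16] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Programming, 39 (1987), pp. 117–129.

[17] B. T. Polyak, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal., 9 (2001), pp. 159–168.

[18] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[19] K. Roper and T. J. Suffridge, *Convexity properties of holomorphic mappings in $\mathbb C^n$*, Trans. Amer. Math. Soc., 351 (1999), pp. 1803–1833.

[20] M. Shub and S. Smale, *Complexity of Bezout's theorem IV: Probability of success; extensions*, SIAM J. Numer. Anal., 33 (1996), pp. 128–148.

[21] X. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp., 68 (1999), pp. 169–186.
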